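# Low Rank Forces Neurons to Merge in Two-Layer ReLU Networks Trained by Online SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) with weight decay tends to produce low-rank weight matrices. We ask what a ReLU layer must look like for SGD to *keep* it at low rank. Consider a two-layer network of any width, trained with batch size $B$, constant learning rate $\mu$ and weight decay $\lambda$ on fresh samples with spherical inputs in $\mathbb R^d$ and noisy labels. Suppose that the weights stay bounded and that the first layer has effective rank at most $r$ throughout a long window, where $d\ge 2(r+B)+4$. We show that, outside an event of small probability, the neurons cluster around $2(r+B)$ lines. Their weighted, time-averaged angular distance to these lines is
$$O\left(\frac{\sqrt{\log(r+B)}}{\Lambda}\left(\frac{\mu\lambda r}{B}+\frac{r+B}{d}\right)\right),$$
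where $\Lambda$ grows like $\log(1/\epsilon)$ as the rank tolerance $\epsilon$ tends to zero. If all but $r$ singular values tend to zero, the neurons merge into $r$ lines in time average. We also prove an exact counterpart at any depth. Under atomless label noise, in every stationary distribution of SGD, the distinct neuron directions of a fully-connected layer that satisfy a nondegeneracy condition are linearly independent.

## 1. Introduction

The weight matrices of trained neural networks are often close to matrices of low rank. Galanti et al. (2022) gave a general explanation: each sample contributes a rank-one update to a fully-connected layer, and weight decay erases old updates. When the norm of the layer converges to a nonzero limit, the layer is therefore eventually within relative distance about $\epsilon$ of a matrix of rank
$$r^*=\frac{B\log(1/\epsilon)}{2\mu\lambda}.$$
This number can be very large. For the values $\mu=0.1$, $\lambda=5\cdot10^{-4}$ and $\epsilon=10^{-3}$, which they use with layers of width 100, it is about $7\cdot10^4B$.

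Their argument suggests a reverse question. *If a layer receives fresh rank-one updates at every step, and its rank nevertheless stays far below $r^*$, what must be true of its neurons?* Rank alone says little, since a matrix of rank two can have arbitrarily many distinct row directions.

Most earlier work gives sufficient conditions for either low rank or low width. Rank reduction by SGD has been proved for linear networks (Wang & Jacot, 2023; Varre et al., 2024). Rank bounds are also known at critical points of regularized nonlinear networks (Zangrando et al., 2024; Kuzborskij & Abbasi-Yadkori, 2025). Separately, neurons can merge because of small initialization (Maennel et al., 2018), gradient noise (Chen et al., 2023) or weight decay (Xu et al., 2026). In a mean-field limit, Liang et al. (2026) bound the number of surviving directions in terms of the linear dichotomies of the training set. Merging clearly lowers the rank. We are not aware of a quantitative result in the opposite direction.

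Three papers are closest to our question. Zhao et al. (2025) show that, for generic analytic two-layer networks, the manifolds invariant under gradient flow for all datasets are induced by symmetries. Their result is exact and does not cover ReLU or approximate rank. Ziyin et al. (2025) propose that a balance between noise and regularization aligns weights with gradient covariances. Our Thm. 3.2 is a one-sided inequality in this spirit. Li (2026) studies the log-volume of a layer under small noise, and observes that inputs outside the row space make the layer expand. We use a nonperturbative form of this effect.

**Contributions.** Our main result (Thm. 3.5) concerns two-layer ReLU networks with bounded weights, trained online on spherical inputs with noisy labels. At a small enough tolerance, a rank $r$ that stays well below $r^*$, with $r+B$ well below $d$, forces the neurons to cluster around $2(r+B)$ lines. By comparison, the rows of an arbitrary rank-$r$ matrix can require on the order of $\theta^{-(r-1)}$ lines for angular accuracy $\theta$. The bound is independent of the width and holds for the discrete algorithm from any initialization. It assumes nothing about the target function or convergence, and it does not assert that the rank becomes small.

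For deep networks we prove two statements. Under the same data and boundedness assumptions, low rank in the first layer confines its backpropagated signals near a low-dimensional subspace (Thm. 3.2). At stationarity with atomless label noise, the *exposed* neuron directions of a fully-connected layer are linearly independent (Thm. 3.7).

## 2. Problem Setup

Samples $(x,y)$ are drawn from a distribution $P$ with $x\in\mathbb R^d$. The network $f$ has a scalar output. The loss $\ell(z,y)$ is differentiable in $z$, with derivative $\ell'$.

**Optimization.** We minimize the expected loss plus $\lambda$ times the squared norm of the parameters, using SGD with a constant learning rate $\mu>0$. Iteration $t$ uses $B$ fresh independent samples $(x_{t,i},y_{t,i})$, $0\le i<B$. We assume $0\le\mu\lambda\le1/4$ and write $q=1-2\mu\lambda$. The starting point is arbitrary, so time $0$ may be any fixed iteration of a longer run.

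Our quantitative results use the following assumption.

**Assumption 2.1.** *The input is uniform on the sphere of radius $\sqrt d$. There are $\nu,p>0$ such that $P(|\ell'(z,y)|\ge\nu\mid x)\ge p$ for all $x$ and $z$.*

The second condition holds with $p=1/2$ for the squared loss with additive $N(0,\nu^2)$ label noise. It holds with $\nu=1/2$ for the logistic loss when each label has conditional probability at least $p$.

**Notation.** We write $s_1(W)\ge s_2(W)\ge\cdots$ for the singular values of $W$, and $\operatorname{row}W$, $\operatorname{col}W$ for its row and column spaces. For a positive semidefinite matrix $K$, $\operatorname{tail}_r(K)$ is the sum of all but its $r$ largest eigenvalues. By the Eckart–Young theorem, if $K$ is the Gram matrix of vectors $\psi_j$ in a Hilbert space, then
$$\operatorname{tail}_r(K)=\min_{\dim U\le r}\sum_j\operatorname{dist}(\psi_j,U)^2.\tag{1}$$
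The distance between the lines through unit vectors $u,v$ is
$$\Delta(u,v)=\min(\|u-v\|,\|u+v\|)\le\sqrt2 .$$

### 2.1. Architectures

We single out a fully-connected layer with matrix $W$ and rows $w_1,\dots,w_n$, and write
$$f(x)=F(\sigma(Wh(x)),x).$$
Here $\sigma$ is the ReLU, the continuous map $h$ is the part of the network below the layer, and $F$ is the rest. Both parts may contain convolutions, pooling and residual connections. Neither depends on $W$.

Let $g(x)$ be the gradient that backpropagation returns for the first argument of $F$. The *backpropagated signal* $\delta(x)\in\mathbb R^n$ has entries $\delta_j(x)=\mathbf 1[w_j\cdot h(x)>0]\,g_j(x)$. With $\ell'_{t,i}=\ell'(f_t(x_{t,i}),y_{t,i})$, the update is
$$W_{t+1}=qW_t-\frac\mu B\sum_{i=0}^{B-1}\ell'_{t,i}\,\delta_t(x_{t,i})\,h_t(x_{t,i})^\top.\tag{2}$$
A *first layer* has $h(x)=x$. A *two-layer network* is $f(x)=\sum_ja_j\sigma(w_j\cdot x)$, with both $a$ and $W$ trained. In that case $g(x)=a$.

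### 2.2. Rank and Width

The *effective rank* at tolerance $\tau>0$ is
$$R_\tau(W)=\sum_j\frac{s_j(W)^2}{s_j(W)^2+\tau^2}.$$
If $W$ is within Frobenius distance $\tau$ of a matrix of rank $r-1$, then $R_\tau(W)\le r$. Thus our hypotheses cover approximate rank in the sense of Galanti et al., taken in Frobenius norm.

For a two-layer network, put $u_j=w_j/\|w_j\|$. The cost of merging the neurons into $k$ lines is
$$\operatorname{cost}_k(a,W)=\min_{\|v_1\|=\dots=\|v_k\|=1}\ \sum_{j:\,w_j\ne0}a_j^2\,\min_{l\le k}\Delta(u_j,v_l).$$

## 3. Theoretical Results

The argument has a dynamical part and a geometric part. The first shows that a layer stays at low rank only if its backpropagated signals are nearly low-dimensional. The second shows that ReLU gates are nearly low-dimensional only if the neurons cluster.

### 3.1. Low Rank Confines the Backpropagated Signals

We track the regularized log-volume
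$$V_\tau(W)=\log\det(I+WW^\top/\tau^2).$$
Such potentials are standard in online regression (e.g., Abbasi-Yadkori et al., 2011), where updates only increase them. An SGD update can also decrease $V_\tau$. The next lemma bounds this decrease regardless of the size of the update.

**Lemma 3.1.** *Let $u$ be any vector and $v$ a unit vector. Put*
$$\alpha=u^\top(I+WW^\top/\tau^2)^{-1}u,\qquad b=v^\top(I+W^\top W/\tau^2)^{-1}v\in(0,1].$$
*Then:*

1. $V_\tau(W+\tau uv^\top)-V_\tau(W)\ge\log(1+\alpha/2)-2\log(1/b)$.
2. $V_\tau(W)-V_\tau(qW)\le8\mu\lambda R_\tau(W)$.
3. $0\le V_\tau(W)\le R_\tau(W)\big(1+\log(1+s_1(W)^2/\tau^2)\big)$.
4. $R_\tau(qW)\le R_\tau(W)$ *and* $R_\tau(W+\tau uv^\top)\le R_\tau(W)+1$.

*Proof.* By scaling, take $\tau=1$. Let $G=I+WW^\top$, $z=Wv$ and $\gamma=u^\top G^{-1}z$. Since $z^\top G^{-1}z=1-b$, Cauchy–Schwarz gives $\gamma^2\le\alpha(1-b)$. The update adds $uu^\top+uz^\top+zu^\top$ to $G$, so it multiplies $\det G$ by
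$$J=\det\left(I_2+\begin{pmatrix}1&1\\1&0\end{pmatrix}\begin{pmatrix}\alpha&\gamma\\\gamma&1-b\end{pmatrix}\right)=(1+\gamma)^2+\alpha b.$$
Part 1 says that $J\ge b^2(1+\alpha/2)$. If $b=1$, then $\gamma=0$ and this is clear. Otherwise, with $c=b(1-b/2)/(1-b)$,
$$J-\frac{\alpha b^2}2\ge(1+\gamma)^2+c\gamma^2\ge\frac c{1+c}=b^2+\frac{b(1-b)^2(2+b)}{2-b^2}\ge b^2.$$

Now fix a singular value $s$ and put $\phi=s^2/(1+s^2)$. Concavity of the logarithm and $\mu\lambda\le1/4$ give
$$\log\frac{1+q^2s^2}{1+s^2}=\log(1-\phi+\phi q^2)\ge2\phi\log q\ge-8\mu\lambda\phi.$$
Summing gives part 2. Part 3 follows by summing $\log(1+s^2)\le\phi\log(1+s^2)+\phi$. Part 4 holds because $\phi$ is increasing in $s$ and at most $1$, and $s_{j+1}(W+uv^\top)\le s_j(W)$. ∎

Fix integers $r,T\ge1$, a norm bound $A>0$, a relative tolerance $\epsilon\in(0,1)$ and a failure probability $\zeta\in(0,1)$. Define
$$\bar r=r+B,\qquad \Lambda=\log\left(1+\frac{\mu^2\nu^2d}{2B^2\epsilon^2}\right),$$
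$$\eta=\frac1{p\Lambda}\left(\frac{\mu\lambda r}B+\frac{\bar r}d+\frac{r\log(3/\epsilon)+(1+\Lambda)\log(2/\zeta)}{BT}\right).\tag{3}$$

**Theorem 3.2.** *Let Assumption 2.1 hold and let $d\ge2\bar r+4$. Let $W$ be the first layer of a network of any depth, and put $K_t=\mathbb E_x[\delta_t(x)\delta_t(x)^\top]$. With probability at least $1-\zeta$, the following implication holds. If*
$$R_{\epsilon A}(W_t)\le r,\qquad\|W_t\|_F\le A,\qquad\sup_x\|\delta_t(x)\|\le A\tag{4}$$
*for all $0\le t\le T$, then*
$$\frac1{BT}\sum_{t=0}^{T-1}\sum_{i=0}^{B-1}\operatorname{tail}_{r+i}(K_t)\le16A^2\eta.$$

*Proof.* Put $\tau=\epsilon A$. We apply the terms of (2) one at a time:
$$W_{t,0}=qW_t,\qquad W_{t,i+1}=W_{t,i}-\frac\mu B\ell'_{t,i}\,\delta_t(x_{t,i})\,x_{t,i}^\top.$$
Thus $W_{t,B}=W_{t+1}$. Let $\mathbb E_{t,i}$ denote expectation conditional on all samples preceding $(x_{t,i},y_{t,i})$. These samples determine $W_{t,i}$, $f_t$ and $\delta_t$. They also determine the indicator $\chi_t$ that (4) holds at time $t$. When $\chi_t=1$, Lem. 3.1(4) gives $R_\tau(W_{t,i})\le r+i$.

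Let $\alpha_{t,i},b_{t,i}$ be the quantities of Lem. 3.1 for the matrix $W_{t,i}$, with
$$v=\frac{x_{t,i}}{\sqrt d},\qquad u=-\frac{\mu\sqrt d}{B\tau}\,\ell'_{t,i}\,\delta_t(x_{t,i}).$$

*Volume lost.* Suppose $\chi_t=1$. In an eigenbasis of $W_{t,i}^\top W_{t,i}$ we have $b_{t,i}=\sum_j(1-\phi_j)v_j^2$. Here $v$ is conditionally uniform on the unit sphere, and $\phi$ lies in the polytope
$$\Big\{\phi\in[0,1]^d:\ \sum_j\phi_j\le\bar r\Big\}.$$
The expectation of $1/b_{t,i}$ is convex in $\phi$. The vertices of the polytope are $0/1$ vectors with $m\le\bar r$ ones. At such a vertex $b_{t,i}$ has law $\mathrm{Beta}(\frac{d-m}2,\frac m2)$, or equals $1$ if $m=0$, and its reciprocal has mean $(d-2)/(d-2-m)$. Hence
$$\mathbb E_{t,i}[1/b_{t,i}]\le\frac{d-2}{d-2-\bar r}\le e^{2\bar r/d}.$$
Iterating gives $\mathbb E\prod_{t,i}b_{t,i}^{-\chi_t}\le e^{2\bar rBT/d}$. By Markov's inequality, with probability at least $1-\zeta/2$,
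$$\sum_{t,i}\chi_t\log(1/b_{t,i})\le\frac{2\bar rBT}d+\log\frac2\zeta.\tag{5}$$

*Volume gained.* Put $M_{t,i}=(I+W_{t,i}W_{t,i}^\top/\tau^2)^{-1}$ and
$$Y_{t,i}=\chi_t\,\mathbf 1[|\ell'_{t,i}|\ge\nu]\,\frac{\delta_t(x_{t,i})^\top M_{t,i}\,\delta_t(x_{t,i})}{A^2}\in[0,1].$$
We have $\alpha_{t,i}/2\ge(e^\Lambda-1)Y_{t,i}$. Concavity therefore gives $\log(1+\alpha_{t,i}/2)\ge\Lambda Y_{t,i}$.

The matrix $I-M_{t,i}$ has eigenvalues in $[0,1]$ and trace $R_\tau(W_{t,i})$. So when $\chi_t=1$, the quantity $\operatorname{tr}((I-M_{t,i})K_t)$ is at most the sum of the $r+i$ largest eigenvalues of $K_t$. By Assumption 2.1,
$$\mathbb E_{t,i}Y_{t,i}\ge\frac{p\chi_t}{A^2}\operatorname{tr}(M_{t,i}K_t)\ge\frac{p\chi_t}{A^2}\operatorname{tail}_{r+i}(K_t).$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E_{t,i}\exp(\frac12\mathbb E_{t,i}Y_{t,i}-Y_{t,i})\le1$. Iterating and applying Markov's inequality, with probability at least $1-\zeta/2$,
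$$\frac p{2A^2}\sum_{t,i}\chi_t\operatorname{tail}_{r+i}(K_t)\le\sum_{t,i}Y_{t,i}+\log\frac2\zeta.\tag{6}$$

*Balance.* Suppose that (5) and (6) hold, and that (4) holds for all $t\le T$. Lem. 3.1(3) gives $V_\tau(W_T)-V_\tau(W_0)\le2r\log(3/\epsilon)$. Summing Lem. 3.1(1) and (2) along the run and using (5),
$$\Lambda\sum_{t,i}Y_{t,i}\le2r\log\frac3\epsilon+8\mu\lambda rT+\frac{4\bar rBT}d+2\log\frac2\zeta.$$
Substituting this into (6) and dividing by $BT$ proves the claim. ∎

### 3.2. Low-Dimensional Gates Are Clustered

The next lemma, proved in Appendix A, quantifies the linear independence of ReLU gates. The version in which every $\rho_i$ is replaced by $\min_j\rho_j$ is due to Song (2026); see Becchetti et al. (2026, Remark 4.7). We need each direction to keep its own separation, because neurons may cluster at many scales at once. Put $\kappa_k=80\sqrt{\log_2(8k)}$.

**Lemma 3.3.** *Let $u_1,\dots,u_k$ be unit vectors, $k\ge2$, and let $\rho_i=\min_{j\ne i}\Delta(u_i,u_j)$. For $x$ uniform on a centered sphere and every $c\in\mathbb R^k$,*
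$$\mathbb E\Big(\sum_ic_i\operatorname{sgn}(u_i\cdot x)\Big)^2\ge\frac1{\kappa_k}\sum_i\rho_ic_i^2.$$

It follows that approximating the gates by an arbitrary subspace is little better than merging neurons.

**Lemma 3.4.** *For a two-layer network with spherical inputs, let $K=\mathbb E[\delta(x)\delta(x)^\top]$. For all integers $k\ge r\ge1$,*
$$\operatorname{cost}_k(a,W)\le4\kappa_{k+1}\,\frac{k+1}{k+1-r}\,\operatorname{tail}_r(K).$$

*Proof.* Zero rows affect neither side, so we discard them. Let $\varphi_j(x)=\operatorname{sgn}(u_j\cdot x)$, and let $H$ be the Gram matrix of the functions $a_j\varphi_j$ in $L^2$. Almost everywhere $\delta_j=a_j(1+\varphi_j)/2$, and $\mathbb E\varphi_j=0$. Hence $4K=aa^\top+H\succeq H$. By (1), there is a subspace $U$ of dimension at most $r$ such that $e_j=\operatorname{dist}(\varphi_j,U)^2$ satisfies
$$\sum_ja_j^2e_j\le4\operatorname{tail}_r(K).$$

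Put $L=\kappa_{k+1}(k+1)/(k+1-r)$. Examine the neurons in order of nondecreasing $e_j$. Select neuron $j$ if $\Delta(u_j,u_i)>Le_j$ for every previously selected $i$. Every neuron $j$ is then within distance $Le_j$ of a selected line. It therefore suffices to show that at most $k$ neurons are selected.

Suppose otherwise, and let $I$ consist of the first $k+1$ selected neurons. By the ordering, $\Delta(u_i,u_j)>L\max(e_i,e_j)$ for distinct $i,j\in I$. So their separations within $I$ satisfy $\rho_i>Le_i$, and
$$\sum_{i\in I}\frac{e_i}{\rho_i}<\frac{k+1}L.$$
By Lem. 3.3, every eigenvalue of the Gram matrix of $(\varphi_i/\sqrt{\rho_i})_{i\in I}$ is at least $1/\kappa_{k+1}$. Applying (1) to these functions gives
$$\sum_{i\in I}\frac{e_i}{\rho_i}\ge\frac{k+1-r}{\kappa_{k+1}}=\frac{k+1}L,$$
a contradiction. ∎

### 3.3. From Low Rank to Low Width

Combining the two parts gives our main result.

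**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Train a two-layer ReLU network of any width under Assumption 2.1, with $d\ge2\bar r+4$ and $\eta$ as in (3). With probability at least $1-\zeta$, the following implication holds. If*
$$R_{\epsilon A}(W_t)\le r,\qquad\|W_t\|_F\le A,\qquad\|a_t\|\le A$$
*for all $0\le t\le T$, then*
$$\frac1T\sum_{t<T}\operatorname{cost}_{2\bar r}(a_t,W_t)\le CA^2\eta\sqrt{\log\bar r}.\tag{7}$$
*In that case there are also two-layer ReLU networks $\tilde f_t$, each with at most $4\bar r$ neurons, such that*
$$\frac1T\sum_{t<T}\mathbb E_x\big(f_t(x)-\tilde f_t(x)\big)^2\le\sqrt2\,CA^4\eta\sqrt{\log\bar r}.$$

*Proof.* We have $\|\delta_t(x)\|\le\|a_t\|$ and $\operatorname{tail}_{\bar r}\le\operatorname{tail}_{r+i}$ for $i<B$. Thm. 3.2 therefore bounds the time average of $\operatorname{tail}_{\bar r}(K_t)$ by $16A^2\eta$. Applying Lem. 3.4 with rank $\bar r$ and $k=2\bar r$ gives (7).

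For the second claim, fix $t$ and choose optimal lines. Let $v_j$ be the unit vector on these lines closest to $u_j$, and put $\tilde f(x)=\sum_ja_j\|w_j\|\sigma(v_j\cdot x)$. There are at most $4\bar r$ distinct vectors $v_j$. The ReLU is $1$-Lipschitz and $\mathbb E[xx^\top]=I$, so
$$\|f-\tilde f\|_{L^2}^2\le\Big(\sum_j|a_j|\,\|w_j\|\,\|u_j-v_j\|\Big)^2\le\sqrt2\,\|W\|_F^2\operatorname{cost}_{2\bar r}(a,W).$$
Averaging over $t$ completes the proof. ∎

When $\|a_t\|$ is of order $A$, the left side of (7) divided by $A^2$ measures the mean angle between a neuron and its line. To compare with Galanti et al., suppose $\lambda>0$ and $\epsilon\le\mu^2\nu^2d/(2B^2)$, so that $\Lambda\ge\log(1/\epsilon)$. Over a long window, the mean angle is then at most of order
$$\frac{\sqrt{\log\bar r}}p\left(\frac r{r^*}+\frac{r+B}{d\log(1/\epsilon)}\right).$$
Thus, in high input dimension, **the ratio of the actual rank to their bound controls how far the neurons are from having merged**.

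If the trailing singular values vanish in the limit, the number of lines improves to exactly $r$.

**Corollary 3.6.** *Train a two-layer ReLU network under Assumption 2.1, with $d\ge2(r+B)+4$. Almost surely on the event that the parameters stay bounded and $s_{r+1}(W_t)\to0$,*
$$\frac1T\sum_{t<T}\operatorname{cost}_r(a_t,W_t)\longrightarrow0.$$

*Proof.* Apply Thm. 3.2 with $\zeta=T^{-2}$ to the windows $[t_0,t_0+T]$, for all integers $t_0\ge0$, $A\ge1$ and all rational $\epsilon\in(0,1)$. By the Borel–Cantelli lemma, almost surely its implication holds for each such triple and all sufficiently large $T$.

On the stated event, choose an integer $A$ bounding $\|a_t\|$ and $\|W_t\|_F$. For fixed $\epsilon$ and all large $t$,
$$R_{\epsilon A}(W_t)\le\frac r{1+\epsilon^2}+\frac{d\,s_{r+1}(W_t)^2}{\epsilon^2A^2}\le r.$$
Keeping only the terms with $i=0$ in Thm. 3.2 gives
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\operatorname{tail}_r(K_t)\le\frac{16BA^2}{p\Lambda}\left(\frac{\mu\lambda r}B+\frac{\bar r}d\right).$$
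Let $\epsilon\to0$, so that $\Lambda\to\infty$, and apply Lem. 3.4 with $k=r$. ∎

### 3.4. Layers at Any Depth

We now drop Assumption 2.1 and consider any layer of the form in Sec. 2.1. In a deep network a neuron may never switch, or later layers may ignore it when it does. The following definition excludes such cases.

Let $E$ be the line spanned by a nonzero row $w$ of $W$. We call $E$ *exposed* if there is an input $x_0$ such that:

- **(a)** $h(x_0)\notin\operatorname{row}W$.
- **(b)** Within every neighborhood of $x_0$, both $w\cdot h(x)>0$ and $w\cdot h(x)<0$ occur with positive probability. In addition, $w_j\cdot h(x_0)\ne0$ for every row $w_j\notin E$.
- **(c)** The map $g$ is continuous at $x_0$, and $g_j(x_0)\ne0$ for some nonzero row $w_j\in E$.

In words, the neurons on $E$ switch on their own at a point where they affect the output and where the layer discards part of its input. In a two-layer network with spherical inputs and $\operatorname{rank}W<d$, every line carrying a neuron with $a_jw_j\ne0$ is exposed. Indeed, $g=a$ is constant, and $x_0$ only has to avoid finitely many proper subspaces of $w^\perp$.

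**Theorem 3.7.** *Suppose that, for all $x$ and $z$, the conditional law of $\ell'(z,y)$ given $x$ has no atoms. Let the parameters be drawn from any stationary distribution of SGD, with any batch size. Then, almost surely, no exposed line lies in the span of the rows outside that line. In particular, the exposed lines are linearly independent, and their number is at most $\operatorname{rank}W$.*

*Proof.* Write one step as $W'=qW+\sum_ic_i\delta(x_i)h(x_i)^\top$. Given the parameters and inputs, the coefficients $c_i$ are independent and atomless. Each minor of $W'$ is a polynomial in them, and a nonzero polynomial in independent atomless variables is almost surely nonzero. Hence $W'$ almost surely has the largest rank attainable by any choice of coefficients.

Choosing all coefficients to be zero shows that $\operatorname{rank}W'\ge\operatorname{rank}W$. Choosing only $c_i$ to be nonzero shows that the inequality is strict whenever $\delta(x_i)\notin\operatorname{col}W$ and $h(x_i)\notin\operatorname{row}W$. By stationarity the two ranks have the same law, so they are almost surely equal. By Fubini's theorem, for almost every parameter value,
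$$\delta(x)\in\operatorname{col}W\quad\text{or}\quad h(x)\in\operatorname{row}W\qquad\text{for $P$-almost every }x.\tag{8}$$

Fix such parameters, and let $E$ be exposed at $x_0$. By (b), there are sequences $x_m^\pm\to x_0$ that satisfy (8) and $\pm w\cdot h(x_m^\pm)>0$. By (a), $\delta(x_m^\pm)\in\operatorname{col}W$ for large $m$. Along these two sequences, the gates of rows outside $E$ eventually agree. The gates of nonzero rows in $E$ are opposite.

By (c), the differences $\delta(x_m^+)-\delta(x_m^-)$ therefore converge to a nonzero vector supported on the rows in $E$. This vector belongs to $\operatorname{col}W$, so it equals $Wz$ for some $z$. Then $z$ is orthogonal to every row outside $E$, but not to $E$. ∎

## 4. Examples

**Merged layers stay at low rank.** Given the residuals, the update of a neuron $(a_j,w_j)$ in a two-layer network is positively homogeneous of degree one. If the neurons form $r$ groups of positive multiples of one another, SGD preserves these groups, and $\operatorname{rank}W_t\le r$ for all $t$. Merging is therefore a way to sustain low rank, as well as a consequence of it.

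**Sampling noise is needed.** The conclusion of Thm. 3.5 fails for gradient descent on the regularized expected risk. Let $u_1,\dots,u_n$ be equally spaced unit vectors in a plane, and set $a_j=n^{-1/2}$ and $w_j=n^{-1/2}u_j$. Call this network $f$ and put $c=\mathbb Ef(x)^2$. Use spherical inputs, the loss $(z-y)^2$, and labels
$$y=(1+\lambda/c)f(x)+\xi,$$
where $\xi\sim N(0,1)$ is independent of $x$.

The isometry $x\mapsto2(u_j\cdot x)u_j-x$ preserves $f$ and the $j$th gate. Hence $\mathbb E[f(x)\mathbf 1[u_j\cdot x>0]\,x]$ is a multiple of $u_j$. The multiple is $\mathbb E[f(x)\sigma(u_j\cdot x)]$. By symmetry it does not depend on $j$, so it equals its average $c$. The expected loss thus has gradients $-2\lambda w_j$ and $-2\lambda a_j$, which cancel weight decay. Gradient descent stays at this point, with rank two and $\|a\|=\|W\|_F=1$.

A ball of radius $\theta$ contains at most $n\theta+1$ of the $u_j$. Taking $\theta=1/(8k)$ and $n\ge8k$, at least half of the neurons are farther than $\theta$ from any given $k$ lines. So $\operatorname{cost}_k\ge1/(16k)$ at all times. In contrast, for $r=2$ and $k=2\bar r$, the right side of (7) tends to zero as $T\to\infty$ and then $\epsilon\to0$.

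## 5. Conclusions

The rank-one form of sample gradients has two consequences. Together with weight decay, it caps the effective rank near $r^*$. In two-layer ReLU networks under our assumptions, it also means that a much smaller rank can persist only if the neurons cluster. Low rank then implies that the network is close to a narrow one, which rank alone does not guarantee.

Our results use fresh samples, noisy labels and a constant learning rate. The quantitative bounds also need spherical inputs and $d\ge2(r+B)+4$, and their constants are too large for numerical predictions. They do not cover finite training sets or batch normalization. A natural next step is an approximate version of Thm. 3.7 that does not depend on the width. This would require an analogue of Lem. 3.4 in which $g(x)$ varies with the input.

## A. Proof of Lemma 3.3

We compare the Gram matrix of the gates with a Euclidean distance matrix, and then express distance as a mixture of kernels with bounded support in random directions. Bounding distance matrices through auxiliary positive definite kernels is a classical technique in radial basis interpolation (see Ball, 1992).

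**Comparison with distances.** Let $\Gamma_{ij}=u_i\cdot u_j$. The Gram matrix of the sign functions is $S_{ij}=\frac2\pi\arcsin\Gamma_{ij}$. Define
$$N_{ij}=\|u_i+u_j\|-\|u_i-u_j\|=\sqrt2\left(\sqrt{1+\Gamma_{ij}}-\sqrt{1-\Gamma_{ij}}\right).$$
The sequence $\beta_m=4^{-m}\binom{2m}m$ is decreasing. For $|z|\le1$,
$$\arcsin z=\sum_{m\text{ odd}}\frac{\beta_{(m-1)/2}}m\,z^m,\qquad\frac{\sqrt{1+z}-\sqrt{1-z}}2=\sum_{m\text{ odd}}\frac{\beta_m}{2m-1}\,z^m.$$
The first series dominates the second coefficient by coefficient. Entrywise powers of $\Gamma$ are positive semidefinite, so
$$S\succeq\frac N{\sqrt2\,\pi}.\tag{9}$$

**Distance as a mixture.** Let $\psi(y)=\sqrt2\cos(\pi y)\,\mathbf 1[|y|\le1/2]$ and $\omega(z)=\int\psi(y)\psi(y+z)\,dy$. The function $\omega$ is positive definite, takes values in $[0,1]$, equals $1$ at zero, and vanishes for $|z|\ge1$. Since $\|\psi'\|_{L^2}=\pi$,
$$1-\omega(z)=\tfrac12\|\psi-\psi(\cdot+z)\|_{L^2}^2\le\pi^2z^2/2.$$
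Let $D=\lceil\log_2(4k)\rceil$, and let $\xi_1,\dots,\xi_D$ be independent standard Gaussian vectors in $\mathbb R^d$. For $\theta>0$, define the random positive definite function
$$\Omega_\theta(z)=\prod_{m=1}^D\omega(\xi_m\cdot z/\theta),\qquad z\in\mathbb R^d.$$
It satisfies $1-\mathbb E\Omega_\theta(z)\le\min\{1,\pi^2D\|z\|^2/(2\theta^2)\}$. By rotation invariance and scaling,
$$\int_0^\infty\big(1-\mathbb E\Omega_\theta(z)\big)\,d\theta=C_D\|z\|,\qquad0<C_D\le\pi\sqrt{2D}.\tag{10}$$

List the points $\pm u_i$ as $z_1,\dots,z_{2k}$, with corresponding coefficients $\tilde c_l=\pm c_i$. These coefficients sum to zero. Put
$$Q_\theta=\sum_{l,l'}\tilde c_l\tilde c_{l'}\,\Omega_\theta(z_l-z_{l'}).$$
Then (10) gives
$$\int_0^\infty\mathbb EQ_\theta\,d\theta=-C_D\sum_{l,l'}\tilde c_l\tilde c_{l'}\|z_l-z_{l'}\|=2C_D\,c^\top Nc.\tag{11}$$

**Isolated points.** Call $l$ *isolated* at scale $\theta$ if $\Omega_\theta(z_l-z_{l'})=0$ for all $l'\ne l$. The matrix defining $Q_\theta$ is positive semidefinite with unit diagonal, so
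$$Q_\theta\ge\sum_{l\text{ isolated}}\tilde c_l^{\,2}.$$
Let $z_l=\pm u_i$ and $\theta\le\rho_i/2$. Every other point $z_{l'}$ is at distance at least $2\theta$ from $z_l$. A standard Gaussian has absolute value below $1/2$ with probability less than $1/2$. Hence $\Omega_\theta(z_l-z_{l'})\ne0$ with probability at most $2^{-D}\le1/(4k)$. By a union bound, $l$ is isolated with probability at least $1/2$. Therefore
$$\int_0^\infty\mathbb EQ_\theta\,d\theta\ge\sum_i2c_i^2\cdot\frac{\rho_i}2\cdot\frac12=\frac12\sum_i\rho_ic_i^2.$$
Combining this with (9), (10) and (11),
$$c^\top Sc\ge\frac1{4\sqrt2\,\pi C_D}\sum_i\rho_ic_i^2\ge\frac1{8\pi^2\sqrt D}\sum_i\rho_ic_i^2\ge\frac1{\kappa_k}\sum_i\rho_ic_i^2,$$
because $8\pi^2<80$ and $D\le\log_2(8k)$. ∎
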